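# Nonlinear identifiability of directed acyclic graphs with continuous edge functions: a sharp factor of two in the path condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the vertex-disjoint path condition of Vizuete and Hendrickx can be relaxed when the edge functions of an additive network are continuous rather than analytic. Excitations are bounded, delays are synchronized, sources are excited, sinks are measured, and every node is excited or measured. Genericity is meant in the sense of Baire. We show that a directed acyclic graph (DAG) is generically identifiable if the in-neighbors of each node can be split into two groups, each reached from excited nodes by vertex-disjoint paths that avoid the other group. We also prove that the factor two is optimal. If a node has $2r+1$ unexcited in-neighbors fed by the same set of nodes, and only $r$ disjoint paths reach that set, then a generic network is unidentifiable even with all nodes measured. With $2r$ such in-neighbors the problem is already ill conditioned, including for analytic functions. Finally, we obtain necessary and sufficient conditions for fully connected layered graphs of any depth and for all graphs with three layers.

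## I. Introduction

The behavior of a networked system results from local interactions that can seldom be examined in isolation. They have to be inferred by exciting some nodes and measuring others. Since each actuator and each sensor has a cost, one would like to know both which placements determine the interactions and which placements cannot do so.

For linear networks with full excitation or full measurement, generic identifiability is characterized by vertex-disjoint paths [2]. For purely nonlinear DAGs with full excitation, it suffices to measure the sinks [3]. Partial excitation was treated by Vizuete and Hendrickx [1] for analytic edge functions. Under a rank assumption, they proved identifiability when vertex-disjoint paths lead from excited nodes to all the in-neighbors of each node, that is, with one path per in-neighbor. They later showed that this condition is necessary for non-additive polynomial models but not for the additive model [4]. This leaves open how many in-neighbors one path can serve in the additive model. Recent uniqueness theorems for shallow Kolmogorov–Arnold networks [5], [6] do not address this question, since they concern analytic networks with unmeasured hidden nodes and more inputs than hidden nodes.

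In this work, we answer the question for Baire-generic continuous functions, bounded excitations and the worst-case delays of [1]. Paths that avoid the other in-neighbors can always serve two in-neighbors each, while for every $r$ there is a graph in which $r$ such paths cannot serve $2r+1$. We determine all the identifying patterns of fully connected layered graphs and of graphs with three layers. For the first family we also find the exact threshold of ill conditioning, and this threshold applies to the analytic class of [1] as well.

The lower bound uses the covering construction of Kolmogorov's superposition theorem [7], in the Baire-category form of Kahane [8]. A vertex cut plays the role that dimension has in [9]. The duality with measures follows Sternfeld [10], and the chains in our sufficiency proof are related to the lightning bolts of [11]. Those works ask which functions can be represented or approximated by superpositions. Here the question is uniqueness, for which the threshold appears to be new.

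## II. Problem formulation

### A. Model class

Let $G=(V,E)$ be a DAG, where $(i,j)$ denotes an edge from $j$ to $i$ and $\mathcal N_i$ is the set of in-neighbors of $i$. The model of [1] is

$$y_i^k=\sum_{j\in\mathcal N_i}f_{i,j}\big(y_j^{k-m_{i,j}}\big)+u_i^{k-1}.\tag{1}$$

The sets of excited and measured nodes are $\mathcal N^e$ and $\mathcal N^m$, and $u_i=0$ for $i\notin\mathcal N^e$. The following assumptions hold throughout.

**Assumption 1.** The graph is known, all sources are excited, all sinks are measured, and $\mathcal N^e\cup\mathcal N^m=V$.

**Assumption 2.** The excitations take values in $[-1,1]$. The delays are synchronized, meaning that $m_{i,j}=\theta_i-\theta_j$ for some integers $\theta_i$.

Every DAG admits synchronized delays, and they realize the worst case analyzed in [1]. After shifting time by $\theta_i$ at each node $i$, the model becomes

$$y_i(\mathbf u)=u_i+\sum_{j\in\mathcal N_i}f_{i,j}(y_j(\mathbf u)),\qquad \mathbf u\in U:=[-1,1]^{\mathcal N^e}.\tag{2}$$

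Measuring $i$ provides the function $y_i$ on $U$. For other delays, constant excitations still produce (2), so our sufficient conditions remain valid. For analytic functions, the bound on the excitations causes no loss of information.

### B. Identifiability

**Definition 1 (Classes of functions).** Let $\mathcal C$ be the space of continuous functions $\mathbb R\to\mathbb R$ that vanish at $0$, with uniform convergence on compact sets. The class $\mathcal F_{Z,NL}$ of [1] consists of its analytic, nonlinear and surjective elements.

The class $\mathcal F_{Z,NL}$ is dense in $\mathcal C$, since it contains all polynomials in $\mathcal C$ of odd degree at least three. A *network* is an element $f\in\mathcal C^E$. Its outputs depend continuously on $f$, uniformly on $U$. The range $Y_j:=y_j(U)$ is a compact interval containing $0$, and the values of $f_{i,j}$ outside $Y_j$ have no effect.

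**Definition 2 (Identifiability).** A network $f$ is *identifiable* if every $\tilde f\in\mathcal C^E$ with the same measured outputs satisfies $\tilde f_{i,j}=f_{i,j}$ on $Y_j$ for all $(i,j)\in E$. A property is *generic* if it holds outside a countable union of nowhere dense subsets of $\mathcal C^E$.

By Baire's theorem, a property and its negation cannot both be generic.

To quantify the sensitivity to noise, we define the gain

$$\kappa_{i,j}(f;x,x')=\sup\Big\{|g_j(x)-g_j(x')|\;:\;g\in\mathcal C^{\mathcal N_i},\ \max_U\Big|\sum_{\ell\in\mathcal N_i}g_\ell(y_\ell)\Big|<1\Big\}.$$

With $g_\ell=\tilde f_{i,\ell}-f_{i,\ell}$, this is the worst error on an increment of $f_{i,j}$ per unit of error on $y_i$, when the outputs of the in-neighbors are known exactly. By density, the supremum is unchanged if we require $\tilde f_{i,\ell}\in\mathcal F_{Z,NL}$.

**Definition 3 (Conditioning).** The edge $(i,j)$ is

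- *well conditioned* if, for all $x,x'$, every $f$ with $x,x'\in\operatorname{int}Y_j$ lies in the closure of an open set on which $\kappa_{i,j}(\cdot\,;x,x')$ is bounded;
- *ill conditioned* if, for all distinct nonzero $x,x'$ and every nonempty open $W\subseteq\mathcal C^E$, this gain is unbounded on $W\cap\mathcal F_{Z,NL}^E$.

**Lemma 1.** For generic $f$, no edge function is affine on a nondegenerate interval, and every $Y_j$ has nonempty interior.

*Proof.* The functions that are affine on a given rational interval form a closed nowhere dense set. Nonconstancy of $y_j$ is an open condition. To see that it is dense, take polynomial edges and a source $s$ with a path to $j$. Then $\partial y_j/\partial u_s(0)$ is the sum, over the paths from $s$ to $j$, of the products of the linear coefficients along the path. This sum is nonzero for almost all coefficients. ∎

## III. Necessary conditions for identifiability

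For $P\subseteq V$, let $\rho(P)$ be the maximum number of vertex-disjoint paths from $\mathcal N^e$ to $P$. A single excited node counts as a path.

**Theorem 1 (Lower bound).** Let $T\subseteq\mathcal N_i$ be a nonempty set of unexcited nodes that all have the same set $P$ of in-neighbors.

1. If $|T|\ge2\rho(P)+1$, a generic network is unidentifiable, even with $\mathcal N^m=V$. More precisely, for generic $f$ and every finite $Z\subset\mathbb Q\setminus\{0\}$, the functions $f_{i,j}$, $j\in T$, can be replaced by functions in $\mathcal C$ with arbitrarily prescribed values on $Z$ without changing any output.
2. If $|T|\ge2\rho(P)$, every edge $(i,j)$ with $j\in T$ is ill conditioned.

Write $\rho=\rho(P)\ge1$ and $y_P=(y_\ell)_{\ell\in P}$, and set

$$K=y_P(U)\subset\mathbb R^P,\qquad \varphi_j(z)=\sum_{\ell\in P}f_{j,\ell}(z_\ell).$$

Then $y_j=\varphi_j(y_P)$ for $j\in T$. Both statements rest on a version of Kolmogorov's construction with interpolation constraints.

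**Lemma 2.** Let $Z\subset\mathbb R\setminus\{0\}$ be finite. A generic $f$ has the following property. For every continuous $h:K\to[-1,1]$ and every $\eta>0$, there are continuous functions $g_j:\mathbb R\to[-1,1]$, $j\in T$, with $g_j(0)=h(0)$ and with arbitrarily prescribed values in $[-1,1]$ on $Z$, such that at each $z\in K$

$$|g_j(\varphi_j(z))-h(z)|\le\eta\quad\text{for all but at most }\rho\text{ nodes }j\in T.\tag{3}$$

*Proof.* Call $f$ *$\delta$-separated* if each $j\in T$ has a finite family $\mathcal Q_j$ of closed boxes in $\mathbb R^P$ of diameter at most $\delta$, one of which contains $0$, such that:

- (i) the sets $\varphi_j(Q)$, $Q\in\mathcal Q_j$, are pairwise disjoint and do not meet $Z$;
- (ii) each $z\in K$ is interior to a box of $\mathcal Q_j$ for all but at most $\rho$ nodes $j$.

Suppose that $f$ is $\delta$-separated for arbitrarily small $\delta$. For each $Q\in\mathcal Q_j$ that meets $K$, pick $z_Q\in Q\cap K$, with $z_Q=0$ if $0\in Q$. Set $g_j=h(z_Q)$ on $\varphi_j(Q)$, assign the prescribed values on $Z$, and extend continuously with values in $[-1,1]$. For small $\delta$, (3) follows from the uniform continuity of $h$.

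For fixed boxes, (i) and (ii) persist under small changes of $f$, by compactness. It therefore suffices to show that the $\delta$-separated networks are dense. We may start from polynomial edge functions.

*Choice of the boxes.* By Menger's theorem, some set $C$ of $\rho$ nodes meets every path from $\mathcal N^e$ to $P$. Consider the nodes $v$ such that every path from $\mathcal N^e$ to $v$ meets $C$. Such a node either belongs to $C$, or is unexcited and has only in-neighbors of the same kind. By induction, its output is a polynomial in $y_C$. Hence $K$ lies in a polynomial image of $\mathbb R^\rho$.

Fix a small $\gamma>0$ and consider grids $\Gamma_j=\sigma_j+\gamma\mathbb Z$. Suppose that some $z\in K$ has a coordinate in $\Gamma_j$ for $\rho+1$ different nodes $j$. Then the vector of these $\rho+1$ shifts lies in one of countably many polynomial images of $\mathbb R^\rho$ in $\mathbb R^{\rho+1}$, all of which have measure zero. We can thus choose the shifts so that this never happens and $0\notin\Gamma_j$ for all $j$.

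By compactness, there is $\beta\in(0,\gamma/2)$ such that each $z\in K$ has a coordinate at distance at most $\beta$ from $\Gamma_j$ for at most $\rho$ nodes $j$. We also take $\beta<\operatorname{dist}(0,\Gamma_j)$ for all $j$. Let $K\subset[-M,M]^P$. Call *plateaus of $j$* the intervals

$$[\sigma_j+n\gamma+\beta,\ \sigma_j+(n+1)\gamma-\beta],\qquad n\in\mathbb Z,$$

that meet $[-M,M]$, and let $\mathcal Q_j$ consist of their products. Then (ii) holds, and the boxes have diameter at most $\delta$ when $\gamma$ is small.

*Choice of the functions.* For $j\in T$ and $\ell\in P$, modify $f_{j,\ell}$ so that it is constant on each plateau of $j$, with value $0$ on the plateau containing $0$. The change is uniformly small when $\gamma$ is small, and the other plateau values can be varied freely in small intervals. The set $K$ is unaffected, because no node of $T$ has a path to $P$.

On distinct boxes, the values of $\varphi_j$ are distinct linear forms in the free plateau values. Only the box containing $0$ gives the zero form, and $0\notin Z$. Almost every choice of the plateau values therefore gives (i). ∎

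*Proof of Theorem 1.* 1) Fix $T'\subseteq T$ with $2\rho+1$ nodes. Let $f$ satisfy Lemma 1, and Lemma 2 for $T'$ and each of the countably many sets $Z$. Let $h$ be continuous on $K$ with $h(0)=0$, and let $\|h\|$ denote its supremum norm.

If $h\ne0$, apply Lemma 2 to $h/\|h\|$ with $\eta=1/(2\rho+2)$ and with zero values on $Z$. Multiply the resulting functions by $\|h\|/(\rho+1)$. At each point of $K$, some $\rho+1$ terms add up to $h$ within $\eta\|h\|$. Each of the other $\rho$ terms has absolute value at most $\|h\|/(\rho+1)$. Thus

$$\Big\|h-\sum_{j\in T'}g_j\circ\varphi_j\Big\|\le\frac{2\rho+1}{2\rho+2}\,\|h\|,\qquad \sup_{\mathbb R}|g_j|\le\|h\|.$$

The remainder vanishes at $0$, so the step can be repeated. Summing the resulting uniformly convergent series gives

$$h=\sum_{j\in T}\bar g_j\circ\varphi_j\ \text{ on }K,\qquad \bar g_j\in\mathcal C,\qquad \bar g_j=0\ \text{ on }Z,\tag{4}$$

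where $\bar g_j=0$ for $j\notin T'$.

Now choose $b_j\in\mathcal C$ such that $f_{i,j}+b_j$ has the prescribed values on $Z$, and apply (4) to $h=\sum_{j\in T}b_j\circ\varphi_j$. The functions $\tilde f_{i,j}=f_{i,j}+b_j-\bar g_j$ have the prescribed values. They leave $y_i$ unchanged, and hence all the outputs. Since $Y_j$ contains a nonzero rational number, $f$ is unidentifiable.

2) We may assume that $|T|=2\rho$ and $j\in T$. Let $f$ satisfy Lemma 2 with $Z=\{x,x'\}$, and suppose that $\kappa=\kappa_{i,j}(f;x,x')$ is finite. Subtracting the values at $0$, we obtain for all continuous $g_\ell$

$$|g_j(x)-g_j(x')|\le2\kappa\,\Big\|\sum_{\ell\in T}g_\ell\circ\varphi_\ell\Big\|.$$

By the Hahn–Banach and Riesz theorems, there is a finite signed measure $\mu$ on $K$ such that

$$g_j(x)-g_j(x')=\int\sum_{\ell\in T}g_\ell\circ\varphi_\ell\,d\mu\tag{5}$$

for all continuous $g_\ell$. Write $d\mu=\varepsilon\,d|\mu|$ with $\varepsilon=\pm1$. Given $\eta>0$, choose a continuous $h:K\to[-1,1]$ with $\int|h-\varepsilon|\,d|\mu|\le\eta$. Take the functions of Lemma 2 with $g_j(x)=-1$ and $g_j(x')=1$.

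At each point, $\rho$ of the terms $\varepsilon\,g_\ell\circ\varphi_\ell$ are at least $1-|h-\varepsilon|-\eta$, and the other $\rho$ are at least $-1$. Hence (5) yields

$$-2\ \ge\ -\rho\eta\,\big(1+|\mu|(K)\big),$$

which is false for small $\eta$. The gain is therefore infinite for generic $f$.

For each $M$, the set $\{f:\kappa_{i,j}(f;x,x')>M\}$ is open, because a tuple $g$ that witnesses the inequality also does so for nearby networks. We have just shown that this set is dense. Its intersection with any nonempty open $W$ therefore contains a network of $\mathcal F_{Z,NL}^E$. ∎

## IV. Full measurement equivalence

The equivalence with full measurement in [1, Proposition 3] was proved for analytic functions. We need it for continuous functions and bounded excitations.

A *relation at $i$* is a tuple $g\in\mathcal C^{\mathcal N_i}$ such that $\sum_{j\in\mathcal N_i}g_j(y_j)=0$ on $U$. It is *trivial* if each $g_j$ vanishes on $Y_j$. In the analytic setting, these are the abelian relations of web geometry [12].

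**Proposition 1.** Suppose that no edge function of $f$ is affine on a nondegenerate interval. Then every $\tilde f\in\mathcal C^E$ with the same measured outputs has the same outputs at all nodes. Consequently, $f$ is identifiable if and only if all its relations are trivial.

*Proof.* Suppose that some outputs differ, and let $v$ be the last node in a topological order with $y_v\ne\tilde y_v$. It is not measured, so it is excited and is not a sink. Let $q$ be its first out-neighbor in the order. Then the edge $(q,v)$ is the only path from $v$ to $q$, and $y_q=\tilde y_q$.

Write $s=u_v$, let $\mathbf w$ collect the other excitations, and write $y_v=s+a(\mathbf w)$ and $\tilde y_v=s+\tilde a(\mathbf w)$. Then

$$f_{q,v}(s+a(\mathbf w))+b(\mathbf w)=\tilde f_{q,v}(s+\tilde a(\mathbf w))+\tilde b(\mathbf w),\qquad |s|\le1,\tag{6}$$

where $a,\tilde a,b,\tilde b$ are continuous and vanish at $0$. The set $\Omega=\{a=\tilde a,\ b=\tilde b\}$ is closed and contains $0$. We show that it is open in the cube.

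Let $\mathbf w_0\in\Omega$ and $a_0=a(\mathbf w_0)$. By (6), $f_{q,v}=\tilde f_{q,v}$ on $[a_0-1,a_0+1]$. Take a connected neighborhood $O$ of $\mathbf w_0$ on which $|a-a_0|<1/4$ and $|\tilde a-a_0|<1/4$. Put $d=\tilde a-a$ and $\psi(t)=f_{q,v}(a_0+t)-f_{q,v}(a_0)$. Using (6) with $s=a_0+t-a$, we get on $O$

$$\psi(t+d)-\psi(t)=b-\tilde b=\psi(d),\qquad |t|\le1/2,$$

where the second equality is the case $t=0$.

Thus the continuous function $\psi$ is additive, and hence linear, on the interval $d(O)$, which contains $0$. The hypothesis forces $d(O)=\{0\}$, and then $b=\tilde b$ on $O$. So $\Omega$ is the whole cube, which contradicts $y_v\neq\tilde y_v$.

When all outputs agree, $(\tilde f_{i,j}-f_{i,j})_{j\in\mathcal N_i}$ is a relation at $i$. Conversely, adding a relation to the incoming edges of $i$ changes no output. ∎

## V. Identifiability conditions for partial excitation and measurement

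### A. Identifiability of DAGs

**Definition 4 (Linked set).** A set $A\subseteq S$ is *linked in $S$* if there are $|A|$ vertex-disjoint paths from excited nodes to the nodes of $A$, each of which meets $S$ only at its last node.

The path condition of [1] says that each $\mathcal N_i$ is linked in itself.

**Theorem 2 (DAGs).**

1. If each $\mathcal N_i$ is the union of two sets linked in $\mathcal N_i$, then a generic network is identifiable.
2. If $\mathcal N_i=A\cup B$, where $A$ and $B$ are linked in $\mathcal N_i$ and $A\cap B=\{j\}$, then the edge $(i,j)$ is well conditioned.

The two families of paths may intersect each other. The proof compares pairs of experiments in which all in-neighbors but one have equal outputs. Each experiment of a pair enforces the equalities for one group, which is the origin of the factor two.

For the next two lemmas, fix $S\subseteq V$ such that each single node of $S$ is linked in $S$. Fix also sets $A,B$ linked in $S$ and a node $j\in A$ with $A\cap B\subseteq\{j\}$. Put $S_0=S\setminus(A\cup B)$. A *$\delta$-chain from $x$ to $x'$ of length $N$* consists of $\mathbf u_p,\mathbf u_p'\in U$, $p=1,\dots,N$, such that:

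- (C1) $y_j(\mathbf u_1)=x$, and $y_j(\mathbf u_{p+1})=y_j(\mathbf u_p')$ for $p<N$;
- (C2) $|y_j(\mathbf u_N')-x'|\le\delta$, and moreover $y_j(\mathbf u'_N)=x'$ if $j\in B$;
- (C3) $y_\ell(\mathbf u_p)=y_\ell(\mathbf u_p')$ for all $p$ and all $\ell\in(A\cup B)\setminus\{j\}$;
- (C4) $\sum_p\sum_{\ell\in S_0}|y_\ell(\mathbf u_p)-y_\ell(\mathbf u_p')|\le\delta$.

We will use the following consequence of Brouwer's theorem, applied to $t\mapsto c+t-\Psi(t)$.

(B) If $\Psi:[-\tau,\tau]^n\to\mathbb R^n$ is continuous and $\|\Psi(t)-t\|_\infty\le\tau/2$ for all $t$, then $\Psi$ attains every $c$ with $\|c\|_\infty\le\tau/2$.

**Lemma 3.** Let $\delta>0$, and let $f$ satisfy $x,x'\in\operatorname{int}Y_j$. Every neighborhood of $f$ contains a nonempty open set $W$ whose networks all have a $\delta$-chain from $x$ to $x'$ of a common length $N$.

*Proof.* Let $R$ be the set of nodes reached from $\mathcal N^e$ by a path disjoint from $S$. All excited nodes belong to $R\cup S$. Each unexcited $v\in R\cup S$ has an in-neighbor $\pi(v)\in R$. Fix families of paths that link $A$ and $B$. Every edge of these paths starts in $R$.

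*Step 1: an exact chain.* The set $y_j(\operatorname{int}U)$ is a dense subinterval of $Y_j$, so $x$ and $x'$ are attained at interior points of $U$. Put $x_p=x+p(x'-x)/N$. On the segment joining these two points, choose $\mathbf w_p$ with $y_j(\mathbf w_p)=x_p$. For $p=1,\dots,N$, define $z_p,z_p'\in\mathbb R^V$ as follows.

- Set $z_{p,j}=x_{p-1}$ and $z'_{p,j}=x_p$.
- For $\ell\in S\setminus\{j\}$, set $z_{p,\ell}=z'_{p,\ell}=y_\ell(\mathbf w_p)$.
- For $v\in R$, choose $z_{p,v}$ and $z'_{p,v}$ within $1/N$ of $y_v(\mathbf w_p)$, so that these $2N$ numbers are distinct and nonzero.
- For the other nodes, in topological order, set $z_{p,v}=\sum_\ell f_{v,\ell}(z_{p,\ell})$, and likewise for $z'_{p,v}$.

By uniform continuity on bounded sets, $z_p-y(\mathbf w_p)$ and $z'_p-y(\mathbf w_p)$ tend to zero as $N\to\infty$, uniformly in $p$. So do the residuals

$$e_{p,v}=z_{p,v}-w_{p,v}-\sum_{\ell\in\mathcal N_v}f_{v,\ell}(z_{p,\ell})$$

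and the corresponding residuals $e'_{p,v}$ of $z'_p$. Here $w_{p,v}=0$ for unexcited $v$. The residuals vanish outside $R\cup S$.

If $v$ is excited, add its residuals to its excitations. If $v\in R\cup S$ is unexcited, add to $f_{v,\pi(v)}$ a piecewise linear function with the values $e_{p,v}$ at $z_{p,\pi(v)}$, $e'_{p,v}$ at $z'_{p,\pi(v)}$, and $0$ at $0$. These points are distinct, so the added function can be bounded by the largest residual. For large $N$, we obtain a network arbitrarily close to $f$ in which $z_p$ and $z_p'$ are the outputs of some excitations $\bar{\mathbf u}_p,\bar{\mathbf u}_p'\in\operatorname{int}U$. Fix such an $N$.

*Step 2: local slopes.* Modify each $f_{v,\ell}$ near the points $z_{p,\ell}$ and $z'_{p,\ell}$, keeping its values at these points and at $0$. Near $z_{p,\ell}$, make it affine with slope $1$ if $(v,\ell)$ lies on one of the paths to $A$, and constant otherwise. Near $z'_{p,\ell}$, do the same with $B$.

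These requirements are compatible: if two of the points coincide, then $\ell\notin R$ and both required slopes are zero. The modification can be made arbitrarily small. Call the resulting network $f^*$.

For a small $\tau>0$ and $t\in[-\tau,\tau]^A$, obtain $\mathbf u_p(t)\in U$ from $\bar{\mathbf u}_p$ by adding $t_a$ to the excitation at the start of the path to $a$, for each $a\in A$. By induction in topological order, in $f^*$ every node of that path moves by $t_a$, and the nodes outside the paths do not move. Define $\mathbf u'_p(t')$ for $t'\in[-\tau,\tau]^B$ in the same way, using the paths to $B$.

*Step 3: persistence.* For any network, let $\Psi_p(t,t')\in\mathbb R^A\times\mathbb R^B$ have the components

$$\begin{aligned}
&y_j(\mathbf u_p(t))-x_{p-1} &&\text{at } j\in A,\\
&y_a(\mathbf u_p(t))-y_a(\mathbf u'_p(t')) &&\text{at } a\in A\setminus\{j\},\\
&y_b(\mathbf u'_p(t'))-y_b(\mathbf u_p(t)) &&\text{at } b\in B\setminus\{j\},\\
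&y_j(\mathbf u'_p(t'))-x_p &&\text{at } j\in B,\text{ if } B \text{ contains } j.
\end{aligned}$$

The paths to $A$ avoid $S\setminus A$, and the paths to $B$ avoid $S\setminus B$. For $f^*$, the map $\Psi_p$ is therefore the identity, and the outputs in $S_0$ are equal in the two experiments. If $j\notin B$, we also have $y_j(\mathbf u_p'(t'))=x_p$ for $f^*$.

Let $\eta=\min\{\tau/4,\ \delta/(2N|S|)\}$. Let $W$ consist of the networks in the interior of the given neighborhood whose outputs differ from those of $f^*$ by less than $\eta$ on $U$. For these networks, (B) applies to every $\Psi_p$.

Set $\xi_0=x$. Given $\xi_{p-1}$ with $|\xi_{p-1}-x_{p-1}|<\eta$, use (B) to make the first component of $\Psi_p$ equal to $\xi_{p-1}-x_{p-1}$ and all the others zero. This gives $\mathbf u_p,\mathbf u'_p$ that satisfy (C3) and $y_j(\mathbf u_p)=\xi_{p-1}$. Put $\xi_p=y_j(\mathbf u_p')$. Then $\xi_p=x_p$ if $j\in B$, and $|\xi_p-x_p|<\eta$ otherwise. The construction thus continues up to $p=N$ and gives (C1) and (C2). Each term in (C4) is less than $2\eta$, so (C4) holds too. ∎

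**Lemma 4.** A generic $f$ has the following property. If continuous functions $g_\ell$ and a polynomial $\Lambda$ satisfy

$$\sum_{\ell\in A\cup B}g_\ell(y_\ell)=\Lambda\big((y_\ell)_{\ell\in S_0}\big)\quad\text{on }U,\tag{7}$$

then $g_j$ is constant on $Y_j$.

*Proof.* Fix rational $x,x'$ and a rational $\delta>0$. By Lemma 3, the networks with $x,x'\in\operatorname{int}Y_j$ and no $\delta$-chain from $x$ to $x'$ form a nowhere dense set. Take $f$ outside all these sets, and take rational $x,x'\in\operatorname{int}Y_j$.

Subtract (7) at $\mathbf u_p'$ from (7) at $\mathbf u_p$, and sum along a $\delta$-chain. By (C1), (C3) and (C4),

$$|g_j(x)-g_j(y_j(\mathbf u'_N))|\le\lambda\delta,$$

where $\lambda$ is a Lipschitz constant of $\Lambda$ for the $1$-norm on a box containing the outputs. Letting $\delta\to0$ and using (C2) gives $g_j(x)=g_j(x')$. The claim follows by continuity. ∎

*Proof of Theorem 2.* 1) Subsets of linked sets are linked, so we may write $\mathcal N_i$ as a disjoint union of two linked sets. For each $j\in\mathcal N_i$, call $A$ the one containing $j$, and apply Lemma 4 with $S=\mathcal N_i$ and $\Lambda=0$. Since $g_j(0)=0$, all relations of a generic network are trivial. Lemma 1 and Proposition 1 give identifiability.

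2) Apply Lemma 3 with $S=\mathcal N_i$, and write $H=\sum_\ell g_\ell(y_\ell)$. Since $j\in B$, every network in $W$ satisfies

$$g_j(x)-g_j(x')=\sum_{p=1}^N\big(H(\mathbf u_p)-H(\mathbf u'_p)\big).$$

Hence $\kappa_{i,j}(\cdot\,;x,x')\le2N$ on $W$. ∎

**Corollary 1.** Suppose that no in-neighbor of a node has a path to another in-neighbor of the same node. Then a generic network is identifiable if

$$|T|\le2\rho(T)\qquad\text{for all }i\in V\text{ and all }T\subseteq\mathcal N_i.\tag{8}$$

*Proof.* The subsets of $\mathcal N_i$ reached by vertex-disjoint paths from $\mathcal N^e$ are the independent sets of a matroid with rank function $\rho$, called a gammoid [14]. By the hypothesis, they are linked in $\mathcal N_i$. Edmonds' theorem [13] states that the ground set of a matroid is a union of two independent sets if and only if the size of every subset is at most twice its rank. Theorem 2 then applies. ∎

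The condition of [1] is (8) without the factor $2$.

### B. Fully connected layered graphs

A graph is *layered* if $V$ is partitioned into $V_0,\dots,V_L$, where $V_0$ is the set of sources and every edge goes from some $V_{q-1}$ to $V_q$. It is *fully connected* if all such edges are present. Let $d_q$ be the number of unexcited nodes in $V_q$, and define

$$r_0=|V_0|,\qquad r_q=|V_q|-d_q+\min\{d_q,\ r_{q-1}\}.$$

**Theorem 3 (Fully connected layers).** Let $G$ be a fully connected layered graph.

1. If $d_q\le2r_{q-1}$ for all $1\le q<L$, a generic network is identifiable. Otherwise, a generic network is unidentifiable.
2. If $d_q<2r_{q-1}$ for all $1\le q<L$, every edge is well conditioned. Otherwise, some edge is ill conditioned.

*Proof.* A path from an excited node to an unexcited node of $V_q$ passes through $V_{q-1}$. Conversely, disjoint paths ending in $V_{q-1}$ can be extended to any distinct nodes of $V_q$. By induction, $\rho(V_q)=r_q$, and a subset of $V_q$ is linked in $V_q$ exactly when it has at most $r_{q-1}$ unexcited nodes. All subsets of $V_0$ are linked.

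The negative statements follow from Theorem 1, with $T$ the set of unexcited nodes of $V_q$ and $P=V_{q-1}$.

If $d_q\le2r_{q-1}$, then $V_q$ splits into two linked sets. If the inequality is strict, any given $j\in V_q$ can be placed in both of them. The positive statements now follow from Theorem 2. ∎

**Example 1 (Optimality of the factor two).** Take layers of sizes $r$, $m$ and $1$, and excite only the sources.

| Middle layer | Path condition of [1] | Generic network | Edges into the sink |
|---|---|---|---|
| $m\le r$ | holds | identifiable | well conditioned |
| $r<m<2r$ | fails | identifiable | well conditioned |
| $m=2r$ | fails | identifiable | ill conditioned |
| $m>2r$ | fails | unidentifiable | ill conditioned |

For $m=2r+1$, exactly one inequality in (8) fails, and it fails by one. Thus the bound $2\rho$ in (8) cannot be increased for any value of $\rho\ge1$.

**Remark 1 (Kolmogorov superpositions).** The sink in Example 1 computes

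$$\sum_{j=1}^m g_j\Big(\sum_{s=1}^r f_{j,s}(u_s)\Big).$$

For generic inner functions, this sum determines the outer functions $g_j\in\mathcal C$ on their ranges of arguments if and only if $m\le2r$. Uniqueness is therefore lost exactly at the $2r+1$ terms of Kolmogorov's theorem [7].

### C. Graphs with three layers

Missing edges can make an identification possible beyond what the path counts guarantee. With three layers, Theorem 1 describes the only obstruction.

**Theorem 4 (Three layers).** Let $G$ be any layered graph with layers $V_0,V_1,V_2$. A generic network is identifiable if, for all $i\in V_2$ and $P\subseteq V_0$, at most $2|P|$ unexcited in-neighbors $j$ of $i$ have $\mathcal N_j=P$. Otherwise, a generic network is unidentifiable.

*Proof.* Since $\rho(P)=|P|$ for $P\subseteq V_0$, the second statement follows from Theorem 1. For the first, we use Lemma 1 and two further generic properties. For a source $s$, write $\phi_\ell=f_{\ell,s}$ for its outgoing functions.

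(P1) Suppose that $H$ and $H'$ are continuous, $j'\ne j$, and $H(\phi_j)+H'(\phi_{j'})$ equals on $[-1,1]$ a polynomial in the remaining $\phi_\ell$. Then $H$ is constant on $\phi_j([-1,1])$. The same holds without the term in $j'$.

This is Lemma 4 for the star formed by the outgoing edges of $s$, with only $s$ excited, $A=\{j\}$, and $B=\{j'\}$ or $B=\emptyset$.

(P2) Let $D$ contain at most two out-neighbors of $s$ other than $j$. Every nondegenerate subinterval of $[-1,1]$ contains points $a,a'$ with $\phi_\ell(a)=\phi_\ell(a')$ for $\ell\in D$ and $\phi_j(a)\ne\phi_j(a')$.

To prove that (P2) is generic, fix a rational interval and let $D=\{\ell,\ell'\}$. Take two close nonzero interior points $a,a'$. A small perturbation makes $\phi_j$ equal to different constants near $a$ and $a'$, and gives, for small $|t|$ and some constants $c,c'$,

$$\phi_\ell(a+t)=c+t,\quad\phi_\ell(a'+t)=c,\quad\phi_{\ell'}(a+t)=c',\quad\phi_{\ell'}(a'+t)=c'+t.$$

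The map

$$(t,t')\mapsto\big(\phi_\ell(a+t)-\phi_\ell(a'+t'),\ \phi_{\ell'}(a'+t')-\phi_{\ell'}(a+t)\big)$$

is then the identity. By (B), it has a zero for all nearby functions. The required points thus exist on an open dense set. For smaller $D$, drop the corresponding coordinates.

By Proposition 1, it remains to show that all relations are trivial. This is clear at nodes of $V_1$, so let $g$ be a relation at $i\in V_2$.

If $j\in\mathcal N_i$ is excited, varying $u_j$ moves no other in-neighbor of $i$. Hence $g_j$ is constant on $[a-1,a+1]$ for every $a$ in the range of $y_j-u_j$. This range is an interval, so $g_j=0$ on $Y_j$. We discard these nodes.

*Each remaining $g_j$ is a polynomial on $Y_j$.* We use downward induction on $|\mathcal N_j|$. Write $P=\mathcal N_j=\{1,\dots,r\}$. At most $2r-1$ other remaining nodes of $\mathcal N_i$ have in-neighbor set $P$. Partition them into sets $D_1,\dots,D_r$ with $|D_1|\le1$ and $|D_s|\le2$. For $s\ge2$, choose $a_s,a_s'$ by (P2) for the source $s$ and the set $D_s$.

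Set the excitations outside $P$ to zero. Successively for $s=2,\dots,r$, take the difference of the relation between $u_s=a'_s$ and $u_s=a_s$. The term of a node $\ell\ne j$ becomes:

- zero, if $\ell\in D_s$ for some $s\ge2$;
- a constant, if $P\not\subseteq\mathcal N_\ell$;
- a polynomial in $f_{\ell,1}(u_1)$, if $\mathcal N_\ell\supsetneq P$, by the induction hypothesis;
- a continuous function of $f_{\ell,1}(u_1)$, if $\ell\in D_1$.

Write $\Delta_hg(x)=g(x+h)-g(x)$. The term of $j$ becomes $H(f_{j,1}(u_1))$, where

$$H(x)=(\Delta_{h_2}\cdots\Delta_{h_r}g_j)(x+c),\qquad c=\sum_{s\ge2}f_{j,s}(a_s),\qquad h_s=f_{j,s}(a_s')-f_{j,s}(a_s)\ne0.$$

By (P1), $H$ is constant on the nondegenerate interval $J=f_{j,1}([-1,1])$.

By (P2), we can let $a_s$ and $a_s'$ tend to any $a_s^*\in[-1,1]$. Then $H/(h_2\cdots h_r)$ converges in the sense of distributions to $g_j^{(r-1)}(\cdot+c^*)$, where $c^*=\sum_{s\ge2}f_{j,s}(a_s^*)$. Hence the distribution $g_j^{(r)}$ vanishes on $c^*+\operatorname{int}J$. These intervals cover $\operatorname{int}Y_j$, so $g_j$ is a polynomial on $Y_j$.

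*These polynomials are zero.* Fix $j$ and $s\in\mathcal N_j$, and set every excitation except $u_s$ to zero. The relation expresses $g_j(f_{j,s}(u_s))$ as a polynomial in the other $f_{\ell,s}(u_s)$. By (P1), $g_j$ is constant on a nondegenerate subinterval of $Y_j$. Being a polynomial on $Y_j$ with $g_j(0)=0$, it vanishes there. ∎

In particular, consider generically identifiable three-layer graphs whose only excited nodes are $r$ sources. The largest possible in-degree is exactly $\sum_{P\subseteq V_0}2|P|=r2^r$, compared with $2r$ in the fully connected case.

## VI. Conclusions

For generic continuous edge functions, bounded excitations and synchronized delays, the vertex-disjoint path condition can be relaxed by a factor of two, and no larger count is valid for all graphs. We obtained exact identifiability conditions for fully connected layered graphs and for graphs with three layers. For the first family, ill conditioning begins one in-neighbor before the loss of uniqueness.

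The loss of uniqueness in Theorem 1 concerns continuous functions. For the analytic class of [1], the lower bound concerns the amplification of noise, and it does not exclude identification from exact data. A necessary and sufficient condition for arbitrary DAGs in the continuous class remains open. Theorem 4 shows that the sufficient condition of Theorem 2 is not necessary in general.
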